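# The vanishing viscosity limit of Robin boundary control problems for the Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether tracking problems for the viscous Burgers equation with Robin controls tend to their inviscid counterparts as the viscosity vanishes. The equation is unforced, the Robin coefficients are constant and strictly dissipative, and the control bounds are constants that enclose zero. The optimal values converge to the inviscid value for all data in a given range if and only if the bounds avoid an explicit window. Inside this window a boundary layer can block the control. The main tool is a sharp dissipation inequality, by which oscillating controls inject mass no more cheaply than steady ones. For a constant tracking weight, no terminal cost and a target of bounded variation in space, the inviscid optimal controls are bang-bang wherever the target opposes the inflow at the boundary, although the control cost is quadratic.

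**Keywords:** optimal control, Burgers' equation, vanishing viscosity, boundary layer, bang-bang control.

## 1. Introduction

We study the limit $\nu\to0$ in the optimal control problem

$$\min\ \frac12\int_\Omega\alpha_\Omega|y(T)-z_\Omega|^2dx+\frac12\int_Q\alpha_Q|y-z_Q|^2dx\,dt+\frac12\int_0^T\beta u^2+\gamma v^2\,dt \tag{1.1a}$$

subject to

$$y_t-\nu y_{xx}+yy_x=0\ \text{ in }Q=(0,T)\times\Omega,\qquad y(0)=y_0\ \text{ in }\Omega=(0,1),\tag{1.1b}$$

$$\nu y_x(\cdot,0)+\sigma_0y(\cdot,0)=u,\qquad \nu y_x(\cdot,1)+\sigma_1y(\cdot,1)=v,\tag{1.1c}$$

$$u_a\le u\le u_b,\qquad v_a\le v\le v_b.\tag{1.1d}$$

The weights $\alpha_\Omega,\alpha_Q$ are bounded and non-negative, the targets $z_\Omega,z_Q$ are square integrable, $y_0\in L^\infty(\Omega)$, and $\beta,\gamma>0$. Throughout, the coefficients and bounds are constants with

$$\sigma_0<0<\sigma_1,\qquad u_a\le0\le u_b,\qquad v_a\le0\le v_b.$$

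Volkwein (2001) treats (1.1) for fixed $\nu$. He uses the positivity of $\beta$ and $\gamma$ to characterize quadratic growth through the Hessian of the Lagrangian. For $\nu=0$, condition (1.1c) formally prescribes the Dirichlet data $u/\sigma_0$ and $v/\sigma_1$, to be understood in the sense of Bardos et al. (1979). Is the resulting inviscid control problem the limit of (1.1)?

There are two obstacles. First, optimal controls may oscillate on the time scale of the boundary layer, which could lower their effective price. Second, the outward flux at $x=0$ is $u-\sigma_0y-y^2/2$, which is not monotone in $y$.

We show that the first effect never occurs, whereas the second can destroy convergence. Fix $M_0\ge|v_a/\sigma_1|$ and $M_1\ge|u_a/\sigma_0|$. The optimal values converge to the inviscid one for all $y_0$ with $-M_0\le y_0\le M_1$, and all weights and targets, if and only if neither of

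$$\sigma_0^2<|u_a|\le\tfrac12(\sigma_0^2+M_0^2),\qquad \sigma_1^2<|v_a|\le\tfrac12(\sigma_1^2+M_1^2)\tag{1.2}$$

holds. Inside these windows we enclose the limit points of the optimal values between two inviscid values, but we do not identify them.

Inviscid boundary control was studied by Ancona and Marson (1998). The passage $\nu\to0$ was considered by Castro et al. (2010) for control by the initial value, and by Glass and Guerrero (2007) for controllability with Dirichlet controls. The closest work on the boundary condition is Andreianov and Sbihi (2015), who derive effective boundary conditions when the outward flux is a given monotone graph. That setting covers neither obstacle.

Our analysis of the limit problem borrows an idea from Cardaliaguet and Souganidis (2023): costs that are affine in the state and its flux are linear in the Hamilton–Jacobi potential. They obtain a bang-bang control for maximizing traffic flux through a junction. To our knowledge, the criterion (1.2), the dissipation inequality and the bang-bang property for quadratic tracking are new.

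Section 2 collects facts on the two state equations. Section 3 bounds the control cost from below, and Section 4 proves the criterion (1.2). The bang-bang property is the subject of Section 5, and Section 6 gives an example. The dissipation inequality is proved in the Appendix.

## 2. Preliminaries

Put $k_0=-\sigma_0$, $k_1=\sigma_1$, $g_0=-u/k_0$ and $g_1=-v/k_1$. Then (1.1c) reads

$$-\nu y_x(\cdot,0)+k_0y(\cdot,0)=k_0g_0,\qquad \nu y_x(\cdot,1)+k_1y(\cdot,1)=-k_1g_1.\tag{2.1}$$

Thus $g_i$ is the prescribed inflow speed at $x=i$. Its upper bound is $b_0=|u_a|/k_0$ or $b_1=|v_a|/k_1$, respectively. The reflection $y(t,x)\mapsto-y(t,1-x)$ exchanges the two ends, so we argue only at $x=0$.

We write $J(y,g)$ for the cost (1.1a). Numbers $M_0\ge b_1$ and $M_1\ge b_0$ with $-M_0\le y_0\le M_1$ are fixed, and $M\ge1$ is a common bound for $M_0$, $M_1$ and all admissible $|g_i|$. We assume $\nu\le1$. Weak solutions are taken in the space $W(0,T)$ of functions $y\in L^2(0,T;H^1)$ with $y_t\in L^2(0,T;(H^1)')$.

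**LEMMA 2.1** *Let $\underline y$ and $\overline y$ be a bounded weak subsolution and supersolution of the viscous equation on $(t_1,t_2)\times(0,X)$, with $\underline y\le\overline y$ at $t_1$. At each end, suppose either that $\underline y\le\overline y$, or that they satisfy the Robin condition with "$\le$" and "$\ge$", respectively. Then $\underline y\le\overline y$. The case $X=\infty$ is allowed if $(\underline y-\overline y)^+\in L^2(t_1,t_2;H^1)$.*

*Proof.* Test the difference with $e=(\underline y-\overline y)^+$ and integrate the convection term by parts. This gives

$$\tfrac12\tfrac{d}{dt}\|e\|_{L^2}^2+\nu\|e_x\|_{L^2}^2\le C\big(\|e\|_{L^2}\|e_x\|_{L^2}+\|e\|_{L^\infty}^2\big).$$

The inequalities of Agmon, Young and Gronwall yield $e=0$. ■

**PROPOSITION 2.2** *Every admissible control has a unique bounded state $y\in W(0,T)$, and $|y|\le M$. Problem (1.1) has a solution.*

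*Proof.* Replace $yy_x$ by $\chi(y)y_x$, where $\chi$ truncates at $\pm M$. The Galerkin method gives a solution, and testing with $(y-M)^+$ and $(-y-M)^+$ shows that the truncation is inactive. Uniqueness follows from Lemma 2.1. For fixed $\nu$ the states are bounded in $W(0,T)\cap L^\infty(Q)$, so the direct method applies as in Volkwein (2001), Theorem 2.4. ■

We denote the optimal value of (1.1) by $\mathcal V_\nu$.

An *entropy solution* is a bounded solution of $y_t+(y^2/2)_x=0$, $y(0)=y_0$, that satisfies the entropy inequalities for test functions in $C_c^\infty([0,T)\times\Omega)$. The next lemma is a local form of the estimate of Oleinik (1957).

**LEMMA 2.3** *Every solution of the viscous equation in $Q$ with $|y|\le M$ satisfies*

$$y_x\le t^{-1}+(2M+6)\big(x^{-2}+(1-x)^{-2}\big).\tag{2.2}$$

*Every sequence of such solutions with $\nu\to0$ has a subsequence that converges in $C([\tau,T];L^2(\Omega))$ for all $\tau>0$. If all of them start from $y_0$, the limit is an entropy solution.*

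*Proof.* In the interior, $p=y_x$ is smooth and solves $p_t-\nu p_{xx}+yp_x+p^2=0$. Each of the three terms in (2.2) is a positive supersolution, and hence so is their sum. Comparison on slightly smaller rectangles, with correspondingly shifted barriers, gives (2.2).

Thus $y(t)$ is bounded in $BV_{\rm loc}(\Omega)$ for $t\ge\tau$. Since $y_t$ is bounded in $H^{-2}(\Omega)$, the Arzelà–Ascoli theorem applies. The viscous entropy inequalities pass to the limit. ■

We use two known results.

**THEOREM 2.4** a) (Vasseur, 2001) *Every entropy solution has inward traces $w_0=y(\cdot,0+)$ and $w_1=-y(\cdot,1-)$, attained as essential limits in $L^1(0,T)$.*

b) (Bardos et al., 1979; Otto, 1996; Coclite et al., 2009) *For measurable $g_0,g_1$ with values in $[0,M]$ there is exactly one entropy solution $y=\mathcal S(g)$ with*

$$w_i\le g_i\le|w_i|\quad\text{a.e. in }(0,T),\ i=0,1.\tag{2.3}$$

*It satisfies $|y|\le M$, is nondecreasing in the data $y_0$, $g_0$, $-g_1$, and*

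$$\|\mathcal S(g)(t)-\mathcal S(\tilde g)(t)\|_{L^1(\Omega)}\le M\sum_{i=0}^1\|g_i-\tilde g_i\|_{L^1(0,T)}.\tag{2.4}$$

Condition (2.3) is the Bardos–le Roux–Nédélec condition for the flux $y^2/2$. In that condition a negative $g_i$ acts like $0$, but it costs more. For $d=(d_0,d_1)$ we therefore define

$$\mathcal V_0(d)=\inf\{J(\mathcal S(g),g):\ 0\le g_i\le d_i\}.$$

The *inviscid problem* is the one with $d=b=(b_0,b_1)$.

## 3. A lower bound for the control cost

A steady inflow of speed $g$ carries the flux $g^2/2$. The following dissipation inequality shows that no time-dependent control does better, up to a remainder of order $\nu$. Its proof is in the Appendix.

Let $k>0$ and $0<\underline g\le g(t)\le\overline g$, and consider

$$y_t-\nu y_{xx}+yy_x=0\ \ (x>0),\qquad -\nu y_x(\cdot,0)+ky(\cdot,0)=kg,\qquad y(0)=\overline g.\tag{3.1}$$

As in Proposition 2.2, there is a unique solution with $y-\overline g\in W(0,T)$ on the half-line and $\underline g\le y\le\overline g$. Its boundary flux is

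$$\Phi=\tfrac12y(\cdot,0)^2+k\big(g-y(\cdot,0)\big).$$

**THEOREM 3.1** *With $h(\theta)=\theta-1-\log\theta$,*

$$\int_0^T\Phi\,dt\le\frac12\int_0^Tg^2\,dt+\nu\log\frac{\overline g}{\underline g}+2\nu\,h\Big(\frac{\overline g}{2k}\Big).$$

The control $g\equiv\overline g$ shows that the factor $1/2$ is optimal.

**PROPOSITION 3.2** *Let $\nu_n\to0$, and let $g^n$ be admissible controls whose states $y_n$ converge to $y$ as in Lemma 2.3. If $((g_i^n)^+)^2$ converges weakly-$*$ to $G_i$, then $(w_i^+)^2\le G_i$ a.e.*

*Proof.* Put $c=2M+2$, and fix $I=(t_1,t_2)\subset(0,T)$ with $c|I|\le1/2$. Let $\tilde y_n$ solve (3.1) on $I$ with $\nu=\nu_n$, $k=k_0$, $g=\max(g_0^n,\nu_n)$ and $\tilde y_n(t_1)=2M$.

The function $2M(1-e^{2(c(t-t_1)-x)})$ is a subsolution and is non-positive at $x=0$. Hence $\tilde y_n(t,1)\ge2M(1-e^{-1})\ge M$ on $I$. Lemma 2.1 now gives $y_n\le\tilde y_n$ in $I\times\Omega$.

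Testing (3.1) with $(1-x/\delta)^+$ yields

$$\frac1{2\delta}\int_I\int_0^\delta\tilde y_n^2\,dx\,dt\le\int_I\Phi\,dt+\frac{2M\nu_n|I|}{\delta}+M\delta.$$

We apply Theorem 3.1, whose remainder is $O(\nu_n(1+|\log\nu_n|))$. As $n\to\infty$ we obtain

$$\frac1\delta\int_I\int_0^\delta(y^+)^2\,dx\,dt\le\int_IG_0\,dt+2M\delta.$$

Now let $\delta\to0$. The claim follows because $I$ is an arbitrary short interval. ■

## 4. Convergence of the optimal control problems

**DEFINITION 4.1** *The* effective bounds *are*

$$b_i^*=\begin{cases}b_i&\text{if }b_i\le k_i\ \text{ or }\ M_i^2<2k_ib_i-k_i^2,\\[2pt] \sqrt{2k_ib_i-k_i^2}&\text{otherwise.}\end{cases}$$

We have $b_i^*\le b_i$, with strict inequality exactly in the corresponding window of (1.2).

To reproduce an inviscid state, we add short pulses of full strength to its control. Let

$$\Pi_\nu=\bigcup_{j\ge0}\big[j\nu^{1/3},\,j\nu^{1/3}+\nu^{2/3}\big].$$

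**PROPOSITION 4.2** *Let $g_i\in C([0,T])$ with $0\le g_i\le b_i^*$. Put $g_i^\nu=b_i$ on $\Pi_\nu$ and $g_i^\nu=g_i$ elsewhere. Then the states $y_\nu$ converge to $\mathcal S(g)$ in $C([\tau,T];L^2(\Omega))$ for every $\tau>0$.*

*Proof.* Lemma 2.1 gives $-M_0\le y_\nu\le M_1$. Let $y$ be the limit of a subsequence. Since $g^\nu\to g$ in $L^2$, Proposition 3.2 gives $w_0\le g_0$. It remains to prove $|w_0|\ge g_0$. Suppose that this fails on a set of positive measure, and write $k=k_0$, $b=b_0$.

*Step 1: rescaling.* We use the blow-up method of Vasseur (2001). The trace is strong, and translations are continuous in $L^1$. Hence there is a sequence $\varepsilon_n\to0$ such that, for almost every $t_0$,

$$y(t_0+\varepsilon_nt,\varepsilon_nx)\to w_0(t_0)\quad\text{in }L^1_{\rm loc}(\mathbb R\times[0,\infty)).$$

Choose such a $t_0$ and a number $c$ with $|w|<c<g_0(t_0)$, where $w=w_0(t_0)$. Then choose $\nu_n$ from the subsequence so small that $\nu_n^{1/3}/\varepsilon_n\to0$ and

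$$Y_n(t,x)=y_{\nu_n}(t_0+\varepsilon_nt,\varepsilon_nx)\to w\quad\text{in }L^1_{\rm loc}(\mathbb R\times[0,\infty)).$$

The function $Y_n$ solves the Burgers equation with viscosity $\delta_n=\nu_n/\varepsilon_n\to0$. Its Robin datum is at least $c$ on any bounded time interval, for large $n$. The datum equals $b$ on pulses of length $\delta_n\nu_n^{-1/3}$, whose spacing tends to zero.

Apply Lemma 2.3 on strips of unit width. The convergence holds in $L^2_{\rm loc}$, locally uniformly in $t$. By the one-sided bound (2.2), it is therefore uniform on compact subsets of $\{x>0\}$. Define

$$m=\inf_K\ \liminf_{n\to\infty}\ \operatorname*{ess\,inf}_KY_n,$$

where $K$ runs over the compact rectangles in $\mathbb R\times[0,\infty)$. Then $-M_0\le m\le w$.

*Step 2: $|m|<c$.* Let $\lambda<\min(w,0)$ and $t_*\in\mathbb R$. For $t\ge t_*$ and $0\le x\le1/2$ consider

$$\underline Y=\lambda-\frac{1-x}{t-t_*+1/(2M)}.$$

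This is a subsolution, and $-\delta_n\underline Y_x+k\underline Y<0$ at $x=0$. It lies below $-M$ at $t=t_*$ and below $\lambda$ at $x=1/2$. So $Y_n\ge\underline Y$ on bounded time intervals, for large $n$. Letting $t_*\to-\infty$ gives $m\ge\lambda$. Hence $\min(w,0)\le m\le w$, and $|m|<c$.

*Step 3: a pulse launches a shock.* For $\eta>0$ put

$$R=m-\eta,\qquad L=|m|+2\eta,\qquad \psi(s)=\tfrac12(L-s)(s-R)+ks.$$

As $\eta\to0$, the maximum of $\psi$ on $[R,L]$ tends to

$$\Theta=\begin{cases}k|m|&\text{if }m\ge-k,\\ \tfrac12(m^2+k^2)&\text{if }m<-k.\end{cases}$$

In the first case $\Theta<kb$, because $|m|<b$. In the second case $b>k$, and we have both $|m|\le M_0$ and $|m|<b_0^*$. Definition 4.1 then gives $m^2<2kb-k^2$, so again $\Theta<kb$. Fix $\eta$ such that $L<c$ and $\psi\le kb$ on $[R,L]$.

Let $\phi$ solve $\phi'=-\frac12(L-\phi)(\phi-R)$ with $\phi(0)=m-\eta/2$, and put $s_*=(L+R)/2>0$. Given $t_*\in\mathbb R$, choose starting times $t_n\to t_*$ of pulses. The viscous shock

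$$\underline Y_n=\phi\big((x-s_*(t-t_n))/\delta_n\big)$$

solves the same equation as $Y_n$. Fix $t^*>t_*$ and $X>s_*(t^*-t_*)$. For large $n$ we have $\underline Y_n\le m-\eta/2\le Y_n$ on the bottom and on the right side of $(t_n,t^*)\times(0,X)$.

At $x=0$,

$$-\delta_n\partial_x\underline Y_n+k\underline Y_n=\psi(\underline Y_n).$$

During the first pulse this is at most $kb$. After that pulse, $\underline Y_n(t,0)\ge\phi(-s_*\nu_n^{-1/3})\to L$. Since $\psi(L)=kL<kc$, the boundary inequality holds at these later times too.

Lemma 2.1 gives $Y_n\ge\underline Y_n$. Moreover, $\underline Y_n\to L$ uniformly on compact subsets of $\{0\le x<s_*(t-t_*)\}$. As $t_*$ and $t^*$ are arbitrary, we get $m\ge L>m$, a contradiction.

Thus every limit satisfies (2.3) and equals $\mathcal S(g)$. ■

**THEOREM 4.3** *For all data as in Sections 1 and 2,*

$$\mathcal V_0(b)\le\liminf_{\nu\to0}\mathcal V_\nu\le\limsup_{\nu\to0}\mathcal V_\nu\le\mathcal V_0(b^*).\tag{4.1}$$

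*Suppose that $b^*=b$. Then every sequence of solutions $(y_\nu,g^\nu)$ of (1.1) with $\nu\to0$ has a subsequence along which*

$$y_\nu\to\mathcal S(g)\ \text{ in }L^2(Q),\qquad (g_i^\nu)^-\to0\ \text{ in }L^2(0,T),\qquad (g_i^\nu)^2\overset{*}{\rightharpoonup}g_i^2\ \text{ in }L^\infty(0,T),$$

*where $g$ solves the inviscid problem.*

*Proof.* Proposition 4.2 gives $\limsup\mathcal V_\nu\le J(\mathcal S(g),g)$ for continuous $g$ with $0\le g_i\le b_i^*$. By (2.4) and density, the upper bound follows.

Now take a sequence of solutions. Pass to a subsequence along which $y_\nu\to y$ as in Lemma 2.3 and $((g_i^\nu)^+)^2\overset{*}{\rightharpoonup}G_i$. Put $g_i=w_i^+$. Then (2.3) holds, so $y=\mathcal S(g)$. Proposition 3.2 gives $g_i^2\le G_i\le b_i^2$. The tracking terms converge, and hence

$$\mathcal V_0(b)\le J(y,g)\le J(y,\sqrt G)\le\liminf\mathcal V_\nu.$$

If $b^*=b$, all these inequalities are equalities and $\mathcal V_\nu$ converges. Since $\beta,\gamma>0$, this forces $G_i=g_i^2$ and $(g_i^\nu)^-\to0$. ■

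The effective bounds in (4.1) cannot be increased.

**THEOREM 4.4** *Suppose that $b_0^*<d_0\le b_0$. Then there are a constant initial value in $[-M_0,M_1]$, a constant weight $\alpha_Q$ and a bounded target $z_Q$ such that, with $\alpha_\Omega=0$,*

$$\liminf_{\nu\to0}\mathcal V_\nu>\mathcal V_0(d_0,0)\ge\mathcal V_0(b).$$

*The analogous statement holds at $x=1$.*

*Proof.* Write $k=k_0$ and $m=b_0^*$. Then $k<m\le M_0$ and $m^2+k^2=2kb_0$. Take $y_0\equiv-m$.

Let $\phi'=-\frac12(m^2-\phi^2)$ with $\phi(0)=k$, so that $\phi$ decreases to $-m$. Put

$$c=k+m+\frac{m^2}{2k},\qquad E=2Me^{k(x-1+ct)/\nu},\qquad \overline y=\phi(x/\nu)+E.$$

Then

$$\overline y_t-\nu\overline y_{xx}+\overline y\,\overline y_x=\frac E\nu\big(kc-k^2+\phi'+k\phi+kE\big)\ge0.$$

At $x=0$ we have $-\nu\overline y_x+k\overline y=\frac12(m^2+k^2)=kb_0$. Moreover, $\overline y\ge M$ at $x=1$ and $\overline y\ge y_0$ at $t=0$. So $\overline y$ lies above the state of *every* admissible control. For any family of states it follows that

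$$\limsup_{\nu\to0}y_\nu\le-m\qquad\text{in }\{0<x<1-ct\}.$$

On the other hand, $\mathcal S(d_0,0)$ contains a shock that leaves $x=0$ with speed $(d_0-m)/2>0$. It therefore equals $d_0$ on a triangle $\Delta\subset\{0<x<1-ct\}$. With $z_Q=\mathcal S(d_0,0)$, Fatou's lemma gives

$$\liminf_{\nu\to0}\mathcal V_\nu\ge\tfrac12\alpha_Q(d_0+m)^2|\Delta|,\qquad\text{while}\qquad\mathcal V_0(d_0,0)\le\tfrac12\beta k^2d_0^2T.$$

It suffices to take $\alpha_Q$ large. ■

**COROLLARY 4.5** *We have $\mathcal V_\nu\to\mathcal V_0(b)$ for all $y_0$ with values in $[-M_0,M_1]$, and all weights and targets, if and only if neither condition in (1.2) holds.*

**REMARK 4.6** If $y_0\ge0$ and $v_a=0$, we may take $M_0=0$. Then $b^*=b$ for every choice of $\sigma_0$, $\sigma_1$ and $u_a$.

## 5. Bang-bang structure of the limit

In this section $\alpha_\Omega=0$. The *potential* of $y=\mathcal S(g)$ is the Lipschitz function $\Psi$ with

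$$\Psi_x=-y,\qquad\Psi_t=\tfrac12y^2,\qquad\Psi(0,0)=0.$$

Put $F=g_0^2/2$ and $B=\Psi(\cdot,0)$. For $t_1<t\le t_1+1/(2M)$ and $0\le x\le1/2$ we have

$$\Psi(t,x)=\max\Big\{A(t,x),\ \sup_{t_1\le s<t}\Big[B(s)-\frac{x^2}{2(t-s)}\Big]\Big\},\tag{5.1}$$

$$B(t)=\max_{t_1\le s\le t}\Big[A(s,0)+\int_s^tF\Big].\tag{5.2}$$

Here $A(t_1,\cdot)=\Psi(t_1,\cdot)$ and

$$A(t,x)=\max_{0\le\xi\le1}\Big[\Psi(t_1,\xi)-\frac{(x-\xi)^2}{2(t-t_1)}\Big].$$

For continuous $g_0$, this is the quarter-plane formula of LeFloch (1988) and Joseph and Veerappa Gowda (1991), combined with the finite speed of propagation. It extends to measurable $g_0$ by (2.4). The reflected formula holds for $x\ge1/2$. In particular, the sup-distance of two potentials does not increase while their controls agree.

The control cost is linear in $F$. It therefore no longer produces quadratic growth.

**PROPOSITION 5.1** *Let $g$ solve the inviscid problem, and let $0<g_0<b_0$ on a set of positive measure. Then every $L^2$-neighbourhood of $g$ contains a minimizing sequence that keeps a positive distance from $g$.*

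*Proof.* Let $E$ be a subset of that set with small positive measure. Choose $g_0^n$ with values in $\{0,b_0\}$ on $E$, equal to $g_0$ elsewhere, and such that $(g_0^n)^2\overset{*}{\rightharpoonup}g_0^2$.

By (5.1) and (5.2) the potentials converge uniformly. Hence the states and their squares converge weakly-$*$, and so the costs converge. Finally,

$$0<\int_E\min(g_0,b_0-g_0)^2\,dt\le\|g_0^n-g_0\|_{L^2}^2\le b_0^2|E|.\qquad■$$

**THEOREM 5.2** *Let $\alpha_\Omega=0$, let $\alpha_Q$ be a positive constant, and let $z_Q\in L^1(0,T;BV(\Omega))$. Put $E_-=\{t:z_Q(t,0+)<0\}$. Then, for all $\beta,\gamma>0$, every solution of the inviscid problem satisfies*

$$g_0(t)\in\{0,b_0\}\quad\text{for almost every }t\in E_-.$$

*Proof.* Write $z_0=z_Q(\cdot,0+)$. Replacing $g_0$ by $w_0^+\le g_0$ does not change the state, so optimality gives $g_0=w_0^+$.

Suppose that the claim fails on a subset of positive measure of an interval $(t_1,t_2)\subset(0,T)$ of length at most $1/(2M)$. We lower the cost by rearranging $F$.

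*Step 1: the perturbation.* Let $O$ be the open set of times in $(t_1,t_2)$ at which $B>A(\cdot,0)$. For the other times, (5.1) and $(x-\xi)^2\le x^2+\xi^2$ give

$$\frac1x\int_0^xy(t,\xi)\,d\xi=\frac{\Psi(t,0)-\Psi(t,x)}x\le\frac{x}{2(t-t_1)}.$$

Thus $w_0\le0$, and hence $g_0=0$, almost everywhere outside $O$.

By Egorov's theorem there are $\theta>0$ and a compact set $E\subset O$ of positive measure on which

$$\theta\le F\le\tfrac12b_0^2-\theta,\qquad z_0\le-\theta,$$

and such that, as $\ell\to0$,

$$\sup_{t\in E}\frac1\ell\int_{t-\ell}^{t+\ell}|F(s)-F(t)|+|z_0(s)-z_0(t)|\,ds\to0.\tag{5.3}$$

Divide the time axis into cells of length $\ell$. On each cell that meets $E$, replace $F$ by the function $\tilde F$ that is first $0$, then $b_0^2/2$, and has the same integral over the cell. Elsewhere put $\tilde F=F$. The control cost is unchanged.

The function $\eta(t)=\int_0^t(F-\tilde F)$ satisfies $0\le\eta\le C\ell$ and vanishes at all grid points. By (5.3), on each modified cell it is within $o(\ell)$ of a tent function of height at least $2\theta^2\ell/b_0^2$. There are at least $|E|/\ell$ such cells. Hence, for some $c>0$ and all small $\ell$,

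$$\int_0^Tz_0\eta\,dt\le-c\,\ell.\tag{5.4}$$

*Step 2: the new potential.* For small $\ell$ the modified cells lie in a fixed compact subset of $O$, so $\eta\le B-A(\cdot,0)$ on $[t_1,t_2]$. By (5.2), the new boundary potential satisfies

$$\tilde B(t)+\eta(t)=\max_{t_1\le s\le t}\Big[A(s,0)+\eta(s)+\int_s^tF\Big].$$

The right-hand side is at least $B(t)$, because $\eta\ge0$. It is at most $B(t)$, because $B(s)+\int_s^tF\le B(t)$. Thus $\tilde B=B-\eta$ on $[t_1,t_2]$.

Put $Z=\Psi-\tilde\Psi$. Then $|Z|\le C\ell$ in $\overline Q$. Moreover, $Z=0$ for $t\le t_1$, and also for $t\le t_2$, $x\ge1/2$.

Fix $t\in(t_1,t_2]$ and $0<x\le1/2$, and let $s^*$ realize the supremum in (5.1). This supremum can change only if $s^*$ lies inside a modified cell. In that case $t-s^*\ge x/M$, since $B$ has Lipschitz constant $M^2/2$.

On that cell $B'=F$, by (5.2). So (5.3) shows that $B(s)-x^2/(2(t-s))$ is within $o(\ell)$ of an affine function of $s$ there. Its value at one end of the cell is therefore within $o(\ell)$ of the supremum, and at that end $\tilde B=B$. Consequently

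$$Z(t,x)=o(\ell).$$

At $t=t_2$ this estimate is uniform in $x$, because the modified cells keep a fixed distance from $t_2$. It then holds uniformly for all $t\ge t_2$.

*Step 3: the cost.* We have $Z_t=(y^2-\tilde y^2)/2$ and $Z_x=\tilde y-y$. The change of the cost, divided by $\alpha_Q$, is therefore

$$-\int_Q(Z_t+z_QZ_x)\,dx\,dt=\int_0^Tz_0Z(t,0)\,dt+\rho_\ell,$$

where

$$\rho_\ell=-\int_\Omega Z(T,x)\,dx-\int_0^Tz_Q(t,1-)Z(t,1)\,dt+\int_0^T\!\!\int_{(0,1)}Z(t,x)\,d_xz_Q(t,x)\,dt.$$

Step 2 and dominated convergence give $\rho_\ell=o(\ell)$. The first term equals $\int z_0\eta\,dt+o(\ell)$. By (5.4) the cost decreases for small $\ell$, a contradiction. ■

**COROLLARY 5.3** *Under the assumptions of Theorem 5.2, suppose also that $b^*=b$. Then the optimal controls $u_\nu$ of (1.1) satisfy*

$$\operatorname{dist}(u_\nu,\{u_a,0\})\to0\quad\text{in }L^2(E_-)\ \text{ as }\nu\to0.$$

*Proof.* Take a subsequence as in Theorem 4.3. The functions $((g_0^\nu)^+)^2$ have values in $[0,b_0^2]$. On $E_-$ their weak limit takes only the two extreme values, so they converge in $L^1(E_-)$. The negative parts tend to zero. Since every sequence has such a subsequence, the claim follows. ■

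## 6. Example

Constant data can force many switches. Take $y_0=0$, $v_a=0$, $u_a=2\sigma_0$, $\alpha_\Omega=0$, $\alpha_Q=1$ and

$$z_Q=\begin{cases}-1&\text{for }x<\delta,\\ \phantom{-}1&\text{for }x>\delta,\end{cases}\qquad\text{where }\ 16\delta+4\beta\sigma_0^2\le\tfrac12.$$

By Remark 4.6, Theorem 4.3 and Theorem 5.2, the optimal controls $g_0^\nu$ converge in $L^2(0,T)$, along subsequences, to an inviscid optimal control $g_0$ with values in $\{0,2\}$.

The constant control $1$ produces $y=1$ for $t\ge2$. Its cost is at most $4+T/16$.

Suppose that $g_0$ is constant on $(t-2,t)$. If its value is $2$, comparison with a shock of speed $1$ gives $y(t)\equiv2$. If its value is $0$, comparison with a rarefaction wave gives $0\le y(t)\le1/2$. In both cases the tracking cost accrues at time $t$ at a rate of at least $1/8$.

By optimality, such times $t\in(2,T)$ form a set of measure at most $32+T/2$. Every other time in $(2,T)$ follows a switch by less than $2$. Hence $g_0$ has at least $T/4-17$ switching points.

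## Appendix A. Proof of Theorem 3.1

We construct a storage function in the sense of Willems (1972) from two moments of the Cole–Hopf transform (Hopf, 1950).

### A.1. Two moments

Write $y(t,x)=2k\,q(k^2t/\nu,kx/\nu)$ and $g(t)=2k\,U(k^2t/\nu)$, and denote the new variables by $t,x$ again. Then

$$q_t-q_{xx}+2qq_x=0,\qquad -q_x(\cdot,0)+q(\cdot,0)=U,\qquad \underline q\le q\le\overline q,$$

where $\underline q=\underline g/(2k)$ and $\overline q=\overline g/(2k)$. Put

$$p=q(\cdot,0),\qquad P=U-p,\qquad r=p^2+P.$$

The integrals of $\Phi$ and $g^2/2$ become $2\nu\int r\,dt$ and $2\nu\int U^2dt$. Define

$$\zeta=\exp\Big(-\int_0^xq\,d\xi\Big),\qquad\rho=-\zeta_x=q\zeta.$$

Both functions are positive and decay exponentially. Moreover, $\zeta(\cdot,0)=1$, $\rho(\cdot,0)=p$ and $\int_0^\infty\rho\,dx=1$.

The weak formulation gives $\partial_t\int_0^xq\,d\xi=q_x-q^2+r$. Hence $\zeta_t=\zeta_{xx}-r\zeta$ in $L^2$. It follows that $\rho$ belongs to $W(0,T)$ on the half-line and is a weak solution of

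$$\rho_t=\rho_{xx}-r\rho,\qquad-\rho_x(\cdot,0)=r.$$

The moments

$$a=2\int_0^\infty\rho^2dx,\qquad \mu=\Big(2\int_0^\infty\zeta^2dx\Big)^{-1}$$

are therefore absolutely continuous in $t$. From $\int\rho\zeta\,dx=1/2$, the bounds on $q$ and the Cauchy–Schwarz inequality we get

$$\underline q\le\mu\le a\le\overline q.$$

The energy identities for $\zeta$ and $\rho$ are

$$(1/\mu)'=4p-2a-2r/\mu,\qquad a'=2r(2p-a)-4\int_0^\infty\rho_x^2\,dx.$$

We rewrite them as

$$\frac{\mu'}{2\mu}=P+D,\qquad\frac{a'}2=P(2p-a)-N,\tag{A.1}$$

where

$$D=p^2-2p\mu+\mu a,\qquad N=2\int_0^\infty(\rho_x+p\rho)^2dx=2\int_0^\infty\rho_x^2\,dx-2p^3+ap^2.$$

Put $s=\sqrt{\mu a}$ and $c=s/a\in(0,1]$. Then

$$D=(1-c^2)p^2+c^2(p-a)^2\ge(1-c)p^2.\tag{A.2}$$

### A.2. An inequality of Nash type

**LEMMA A.1** *We have $N\ge\frac14a(a-p)^2$.*

*Proof.* Suppose first that $p\ge a/2$. Since $\int(\rho_x+p\rho)\rho\,dx=p(a-p)/2$, the Cauchy–Schwarz inequality gives $N\ge p^2(a-p)^2/a$. This implies the claim.

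Now let $p<a/2$. As $\rho$ is a probability density, $\max\rho\ge\int\rho^2dx=a/2$. Thus $\rho^2$ rises from $p^2$ to at least $a^2/4$ and then tends to zero. This gives

$$\sqrt{2a}\,\|\rho_x\|_{L^2}\ge\int_0^\infty|(\rho^2)_x|\,dx\ge\frac{a^2}2-p^2.$$

Hence $N\ge a^3/4-2p^3+p^4/a$, and

$$N-\frac a4(a-p)^2\ge\frac pa(2a-p)\Big(\frac{a^2}4-p^2\Big)\ge0.\qquad■$$

### A.3. The storage function

Define

$$\Lambda=\tfrac12\log a+h(\min(s,1))+h(\max(a,1)).$$

**PROPOSITION A.2** *We have $r+\Lambda'\le U^2$ almost everywhere.*

*Proof.* Put

$$\lambda=(1-s)^+,\qquad\kappa=(a-1)^+,\qquad\omega=\frac{1-\lambda+2\kappa}{a}>0.$$

By (A.1),

$$\Lambda'=-\lambda(P+D)+\omega\big(P(2p-a)-N\big).$$

Since $U=P+p$ and $r=p^2+P$, we obtain

$$U^2-r-\Lambda'=P^2+2PK+\lambda D+\omega N,\qquad K=(1-\omega)p+\kappa.$$

It therefore suffices to show that $K^2\le\lambda D+\omega N$.

If $a\le1$, then $\kappa=0$, $\omega=c$ and $\lambda=1-ca\ge1-c$. By (A.2),

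$$K^2=(1-c)^2p^2\le\lambda D.$$

If $a>1$, put $\tau=1-1/a\in(0,1)$. Then

$$K=(1-\tau)\lambda p+\tau(a-p),\qquad\lambda=(1-ca)^+\le1-c,\qquad\omega\ge2\tau.$$

By (A.2) we have $\lambda^2p^2\le\lambda D$. Lemma A.1 gives

$$\tau^2(a-p)^2\le4\tau^2(1-\tau)N\le2\tau(1-\tau)\,\omega N.$$

The Cauchy–Schwarz inequality now yields

$$K^2\le\big((1-\tau)^2+2\tau(1-\tau)\big)(\lambda D+\omega N)=(1-\tau^2)(\lambda D+\omega N).\qquad■$$

At $t=0$ we have $\mu=a=\overline q$, so $\Lambda(0)=\frac12\log\overline q+h(\overline q)$. Since $h\ge0$, we have $\Lambda\ge\frac12\log\underline q$ at all times. Integrating Proposition A.2 and multiplying by $2\nu$ proves Theorem 3.1. ■
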